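# Cayley circuits for matrices with small separators: ground states, diagonalization and cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many two-mode gates (Givens rotations) are needed to apply a function of a Hermitian matrix $A$ of order $N$, with $\|A\|\le1$. General constructions use order $N^2$ gates, and those that exploit sparsity pay for the evolution time or the inverse gap. We show that both costs can be avoided when the off-diagonal blocks of $A$ along a recursive bisection have low rank. This covers banded matrices and matrices on planar graphs, with arbitrary entries.

At any pole, the Cayley transform of $A$ is exactly a product of $O(wN)$ gates for bandwidth $w$, and of $O(N\log N)$ gates in the planar case. Products of these circuits prepare the Gibbs state and the nondegenerate ground state of every planar free-fermion Hamiltonian with $\widetilde O(N)$ gates and $N$ auxiliary modes. Here $\widetilde O$ hides factors polylogarithmic in $N$ and in the inverse error, temperature or gap.

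We then prove that $A$ is diagonalized, up to a backward error, by $\widetilde O(wN)$ gates in depth $\widetilde O(w)$ for bandwidth $w$, and by $\widetilde O(N^{3/2})$ gates in the planar case. The cost of time evolution is therefore polylogarithmic in the time. For bounded-range hopping on an $L\times L$ lattice, all the circuits can be laid out with nearest-neighbour gates in depth $\widetilde O(L)$. For ground states and evolution this is optimal among such circuits, up to logarithms.

## 1 Introduction

A Hermitian matrix $A\in\mathbb C^{N\times N}$ enters a quantum computation in two ways. It may act on the amplitudes of $\log N$ qubits, when the task is to compute $f(A)b$. It may also define a system of $N$ fermionic modes,

$$H_A=\sum_{j,k}A_{jk}\,c_j^\dagger c_k .$$

Then $e^{-i\tau A}$ gives the dynamics, $(I+e^{\beta A})^{-1}$ the Gibbs state, and the projector onto the negative eigenvalues the ground state. In both settings a natural elementary operation is a unitary that mixes two coordinates, and we ask how many of them are needed.

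Two general methods are available.

- *Dense factorization.* Every unitary is a product of $O(N^2)$ rotations. The count does not depend on $f$, but it ignores the sparsity of $A$.
- *Polynomial approximation.* For a sparse $A$, each unit of degree costs about $N$ rotations. The degree grows polynomially with $\tau$, with $\beta$, or with the inverse of the gap $\Delta$.

Classical numerical linear algebra has a third method: rational approximation combined with a direct solver. Del Corso [1] proposed the Cayley transform as the quantum counterpart of a shifted solve, and identified the obstacle. When the pole is at distance $\gamma$ from the real axis, building the transform from a block encoding costs about $1/\gamma$, which cancels the gain in degree. That paper asks which matrices admit a circuit whose cost does not grow with $1/\gamma$. It names hierarchical matrices and indefinite differential operators as candidates.

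In this paper we show that the low-rank structure behind fast direct solvers is sufficient. We also show that this structure gives small circuits for the whole eigenvector matrix.

### 1.1 Contributions

We first factor the Cayley transform exactly into two sweeps of small unitaries along a tree (Theorem 3.1). The size of the circuit does not depend on the pole, and there is no ancilla or subnormalization.

Products of these circuits prepare Gibbs and ground states, using $N$ auxiliary modes (Theorem 4.2). No translation invariance or decay of correlations is assumed, and the gap enters only through its logarithm. Disordered metals and critical systems are therefore included.

The main result is an approximate diagonalization $\|A-V\Lambda V^*\|\le\varepsilon$ in which $V$ is a short product of rotations (Theorem 5.3). It gives $e^{-i\tau H_A}$ at a cost polylogarithmic in $\tau$. Table 1 collects the bounds, in which rotations may act on arbitrary pairs of coordinates.

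| Matrix | Cayley transform (exact) | Gibbs and ground states | Diagonalization and evolution |
|---|---|---|---|
| bandwidth $w$ | $O(wN)$; $O(w\log N)$ | $\widetilde O(wN)$; $\widetilde O(w)$ | $\widetilde O(wN)$; $\widetilde O(w)$ |
| planar graph | $O(N\log N)$; $O(\sqrt N)$ | $\widetilde O(N)$; $\widetilde O(\sqrt N)$ | $\widetilde O(N^{3/2})$; $\widetilde O(\sqrt N)$ |
| cubic lattice, side a power of two | $O(N^{4/3})$; $O(N^{2/3})$ | $\widetilde O(N^{4/3})$; $\widetilde O(N^{2/3})$ | $\widetilde O(N^{5/3})$; $\widetilde O(N^{2/3})$ |

*Table 1. Size; depth of the circuits. Dense factorization gives $O(N^2)$; $O(N)$ throughout.*

On the square lattice, nearest-neighbour rotations achieve the planar bounds (Theorem 6.1). For ground states and evolution, both size and depth are then optimal up to logarithms (Proposition 6.2). Thus exponentially long times, polynomial in $L$ or beyond, add only a factor polylogarithmic in the time to the cost of one crossing of the lattice.

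In the setting of [1], the circuits run on $\log N$ qubits with lookups in a precomputed table (Proposition 6.3). For every tridiagonal $A$ and every bounded Lipschitz $f$, this gives $f(A)$ with polylogarithmically many lookups in a table of size $\widetilde O(N)$.

### 1.2 Relation to prior work

Circuits for general Slater determinants and quadratic Hamiltonians use $O(N^2)$ gates and depth $O(N)$ [2, 3]. Fixed-depth compression of free-fermion chains also has quadratic size [4], and lattice simulation uses $\widetilde O(N\tau)$ gates [5]. Translation-invariant models are cheaper through the fermionic Fourier transform [3, 6].

Fishman and White [7] compress ground states by successively decoupling almost pure modes, with numerical evidence of efficiency. Haegeman et al. [8] give rigorous renormalization circuits for specific models. Recent work treats approximately banded covariance matrices [9], gapped topological states [10], and dissipative preparation at fixed temperature or with a gap [11].

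To our knowledge, for planar Hamiltonians with arbitrary entries, no subquadratic bound with polylogarithmic dependence on $\tau$ or $1/\Delta$ was known. For time evolution we know of none even for chains.

Our tools come from numerical linear algebra. Theorem 3.1 is close to sparse QR factorization with nested dissection [12], to ULV solvers [13], and to Givens representations of rank-structured unitaries [14]. The rational approximant of Section 4 is the multipole expansion of Lin, Lu, Car and E [15].

Theorem 5.3 follows the divide-and-conquer scheme of Cuppen [16] and its fast versions [17, 18]. Those algorithms apply the eigenvector matrix by multipole expansions, whose steps are not unitary and so do not form a circuit. We replace them by rotations, using a singular value argument in the manner of Beckermann and Townsend [19] and a decoupling step akin to that of [7]. Approximations of eigenvector matrices by few rotations were studied numerically in [20]. Block encodings of hierarchical matrices appear in [21, 22], and they carry a subnormalization.

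## 2 Preliminary results and notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For index sets $s,t$, the corresponding submatrix is $A[s,t]$. We put $A_t=A[t,t]$ and write $t^c$ for the complement of $t$. Throughout, $N\ge2$.

**Definition 2.1.** A *rotation* is a unitary matrix that differs from the identity on at most two coordinates. A *circuit* is a product of rotations. Its *size* is their number, and its *depth* is the number of layers of rotations on disjoint coordinates.

A unitary of order $m$ is a circuit of size at most $m^2$ and depth at most $2m$, with rotations on consecutive coordinates [23]. We work in exact arithmetic. All our circuits are obtained from polynomially many matrix factorizations and, in Section 4, from the roots of one polynomial.

For $\sigma\in\mathbb R$ and $\gamma>0$, the Cayley transform is the unitary

$$\mathcal C_{\sigma,\gamma}(A)=z_{\sigma,\gamma}(A)=I-2i\gamma\,(A-\sigma I+i\gamma I)^{-1},\qquad z_{\sigma,\gamma}(\lambda)=\frac{\lambda-\sigma-i\gamma}{\lambda-\sigma+i\gamma}.$$

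We call $z_{\sigma,\gamma}$ and its reciprocal *Cayley factors*.

The *cluster tree* has root $\{1,\dots,N\}$. Each node $t$ with $|t|\ge2$ is split into consecutive intervals $t',t''$ of sizes $\lceil|t|/2\rceil$ and $\lfloor|t|/2\rfloor$.

**Definition 2.2.** Let $w\ge1$ and $0\le\theta<1$. A matrix is *$(w,\theta)$-separated* if, after a given reordering of the indices, $\operatorname{rank}A[t,t^c]\le w|t|^\theta$ for every node $t$.

For $\theta=0$ these are the hierarchically semiseparable matrices. Implied constants may depend on $\theta$.

**Proposition 2.3.** Let $A$ be Hermitian.

1. If $A_{jk}=0$ for $|j-k|>w$, then $A$ is $(2w,0)$-separated.
2. If $A$ couples sites at bounded distance in a lattice of fixed dimension $d$, whose side is a power of two, then $A$ is $(O(1),1-1/d)$-separated.
3. If the graph of $A$ is planar, then $A$ is $(O(1),1/2)$-separated.

*Proof.* Say that a vertex set *covers* a cut if every edge across the cut has an endpoint in it. The rank of the corresponding block is at most the size of a cover. This gives item 1. It also gives item 2, on halving boxes along the axes in turn.

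For item 3 we argue as in [24]. Apply the planar separator theorem [25] recursively, listing each separator between the two parts it separates. This orders any planar graph on $n$ vertices so that every prefix cut has a cover of size $O(\sqrt n)$.

We build the tree from the root, together with a cover $\Omega_t$ of each cut $(t,t^c)$. At the root the cover is empty. Given $t$, order the graph induced on $t\cup\Omega_t$ as above. Colour its vertices according to the sets $t\setminus\Omega_t$, $t\cap\Omega_t$ and $\Omega_t\setminus t$.

By the necklace splitting theorem [26], three cuts of the ordering give two classes $V_1,V_2$ that halve each colour, up to rounding. After moving $O(1)$ vertices, $t'=t\cap V_1$ and $t''=t\cap V_2$ have the required sizes. The edges between $V_1$ and $V_2$ have a cover $S$ of size $O(\sqrt{|t|+|\Omega_t|})$.

The set $\Omega_{t'}=(\Omega_t\cap V_1)\cup S$ covers the cut of $t'$. Indeed, an edge leaving $t'$ either joins $V_1$ to $V_2$ or has an endpoint in $\Omega_t\cap V_1$. The same holds for $t''$ with $V_2$. If $|\Omega_t|\le w\sqrt{|t|}$, then for an absolute constant $c$ both new covers have size at most

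$$\bigl(w/2+c\sqrt{1+w}\,\bigr)\sqrt{|t|}.$$

Each child has at least $|t|/3$ elements and $\sqrt3/2<1$. The induction therefore closes for a large enough constant $w$. ∎

### 2.1 Fermionic modes

A unitary $W$ on the modes induces the unitary $\Gamma(W)$ on Fock space, equal to $W\wedge\dots\wedge W$ in each sector of fixed particle number. The map is multiplicative, a rotation becomes a two-mode gate, and $\Gamma(e^{-i\tau A})=e^{-i\tau H_A}$. On states with at most $N$ particles, a telescoping sum gives

$$\|\Gamma(W)-\Gamma(W')\|\le N\|W-W'\|. \tag{1}$$

Suppose that $\Gamma(W)$ acts on $2N$ modes, the first $N$ occupied and the others empty. The resulting state of the first $N$ modes is the number-conserving Gaussian state with one-particle density matrix $W_{11}W_{11}^*$, where $W_{11}$ is the leading block of $W$.

The Gibbs state of $H_A$ is the Gaussian state with matrix $(I+e^{\beta A})^{-1}$. For nonsingular $A$, the ground state is the one with matrix $(I-\operatorname{sign}A)/2$. A chemical potential is absorbed in the diagonal of $A$, which does not affect Definition 2.2.

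## 3 The Cayley circuit

For each node $t$, let $X_t$ be an isometry with $r_t\le w|t|^\theta$ columns that span the range of $A[t,t^c]$. A hat denotes the direct sum over the two children, as in $\hat X=X_{t'}\oplus X_{t''}$ and $\hat A=A_{t'}\oplus A_{t''}$. Put $m_t=r_{t'}+r_{t''}$.

The ranges of $A[t,t^c]$ and of $A_t-\hat A$ lie in that of $\hat X$. Hence

$$X_t=\hat XC_t,\qquad A_t=\hat A+\hat XB_t\hat X^*, \tag{2}$$

with $B_t$ Hermitian of order $m_t$. The matrices $B_t,C_t$ are the *generators* of $A$. Any isometries satisfying (2), with the same bound on $r_t$, serve equally well. On a lattice one may take the coordinate vectors of the boundary sites of $t$.

Let $F=N+\sum_t m_t^2$, and let $P$ be one plus the largest sum of the $m_t$ along a path from the root to a leaf. Since $m_t\le\min\{|t|,2w|t|^\theta\}$, summing over the levels gives

$$
\begin{array}{lll}
\theta=0: & F=O(wN), & P=O(w\log N),\\
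\theta=1/2: & F=O(w^2N\log N), & P=O(w\sqrt N),\\
\theta>1/2: & F=O(w^2N^{2\theta}), & P=O(wN^\theta).
\end{array} \tag{3}
$$

**Theorem 3.1.** Let $A$ be Hermitian and $(w,\theta)$-separated. For every $\sigma\in\mathbb R$ and $\gamma>0$,

$$\mathcal C_{\sigma,\gamma}(A)=WV^*,$$

where each of $V,W$ is a product of $N$ phases and of one unitary block of order $m_t$ per internal node. In particular, $\mathcal C_{\sigma,\gamma}(A)$ is a circuit of size $O(F)$ and depth $O(P)$. Given the generators and the diagonal of $A$, the circuit is computed with $O(N+\sum_tm_t^3)$ arithmetic operations and square roots.

*Proof.* Subtracting $\sigma I$, we may take $\sigma=0$. Put

$$R_t=(A_t+i\gamma I)^{-1},\qquad U_t=I-2i\gamma R_t,\qquad G_t=X_t^*R_tX_t .$$

Then $U_tR_t^*=R_t$, and the matrix

$$X_t^*R_tR_t^*X_t=\frac{G_t^*-G_t}{2i\gamma}$$

is positive definite. Let $T_t^*T_t$ be its Cholesky factorization. Then $\Phi_t=R_t^*X_tT_t^{-1}$ is an isometry.

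Fix an internal node and write $B,C$ for its generators. The matrix $I+B\hat G$ is invertible, because its determinant is $\det(A_t+i\gamma I)/\det(\hat A+i\gamma I)$. The Woodbury formula gives

$$R_t=\hat R-\hat R\hat X(I+B\hat G)^{-1}B\hat X^*\hat R .$$

Thus $R_t\hat X=\hat R\hat X(I+B\hat G)^{-1}$. Changing the sign of $\gamma$ gives $R_t^*\hat X=\hat R^*\hat X(I+B\hat G^*)^{-1}$. We also have $\hat R\hat X=\hat U\hat\Phi\hat T$ and $\hat X^*\hat R=\hat T^*\hat\Phi^*$. Substituting,

$$
\begin{aligned}
G_t&=C^*\hat G(I+B\hat G)^{-1}C,\\
\Phi_t&=\hat\Phi K_t, & K_t&=\hat T(I+B\hat G^*)^{-1}CT_t^{-1},\\
U_t&=\hat U\bigl(I+\hat\Phi(S_t-I)\hat\Phi^*\bigr), & S_t&=I+2i\gamma\,\hat T(I+B\hat G)^{-1}B\hat T^* .
\end{aligned} \tag{4}
$$

Since $\Phi_t$ and $\hat\Phi$ are isometries, so is $K_t$. Since $\hat U^*U_t\hat\Phi=\hat\Phi S_t$, the matrix $S_t$ is unitary.

We construct by induction a unitary $V_t$ on the coordinates in $t$, whose columns at $r_t$ designated *active* coordinates form $\Phi_t$. We put $W_t=U_tV_t$. At a leaf, $V_t$ is the phase $\Phi_t$, or $1$ if $r_t=0$.

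At an internal node, complete $K_t$ to a unitary $Z_t$ of order $m_t$, with $K_t$ as its first columns. Let $Z_t$ and $S_t$ act on the $m_t$ active coordinates of the children, and as the identity elsewhere. Set $V_t=\hat VZ_t$, and keep the first $r_t$ of those coordinates active. The second line of (4) gives the induction hypothesis for $V_t$. The third gives

$$W_t=\hat U\bigl(I+\hat\Phi(S_t-I)\hat\Phi^*\bigr)\hat VZ_t=\hat W\,(S_tZ_t).$$

At the root this is the stated factorization. Blocks in disjoint subtrees act on disjoint coordinates, which gives the depth. The recursion (4) and the factorization of the blocks into rotations involve only matrices of order at most $m_t$. ∎

**Example.** For a tridiagonal matrix, $m_t\le4$. The Cayley transform is then a product of $O(N)$ rotations in $O(\log N)$ layers, found in $O(N)$ operations. As with a classical factorization, the work for a given pole is done once and reused.

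## 4 Products of Cayley factors: Gibbs and ground states

A rational function of modulus one on the real line is, up to a phase, a product of Cayley factors [1, Theorem 4.2]. Such products suffice here, so no signal processing is needed. For $\beta>0$ let

$$g_\beta(\lambda)=\frac{1+i\tanh(\beta\lambda/4)}{1-i\tanh(\beta\lambda/4)},\qquad\text{so that}\qquad \operatorname{Im}g_\beta(\lambda)=\tanh(\beta\lambda/2).$$

**Lemma 4.1.** Let $0<\delta<1/2$. In each of the following cases there is a function $\varphi$, equal to a phase times a product of $q$ Cayley factors, with the stated accuracy.

1. For $\beta>0$: $|\varphi-g_\beta|\le\delta$ on $[-1,1]$, with $q=O(\log^2((1+\beta)/\delta))$.
2. For $0<\Delta\le1$: $|\varphi(\lambda)-i\operatorname{sign}\lambda|\le\delta$ for $\Delta\le|\lambda|\le1$, with $q=O(\log^2(1/(\Delta\delta)))$.

*Proof.* Put $y=\beta\lambda/4$ and $a_j=(j-\tfrac12)\pi$. Then

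$$\tanh y=\sum_{j\ge1}2\operatorname{Re}\frac1{y-ia_j}.$$

For $|\lambda|\le1$ and $K\ge1$, the terms with $j\ge2^K$ contribute at most $\beta2^{-K}$. Following [15], group the others according to $2^k\le j<2^{k+1}$.

In group $k$, put $c_k=(3\cdot2^{k-1}-1)\pi$. Then $|a_j-c_k|\le c_k/3$ and $c_k\ge2^{k-1}\pi$. Truncate

$$\frac1{y-ia_j}=\sum_{\nu\ge0}\frac{\bigl(i(a_j-c_k)\bigr)^\nu}{(y-ic_k)^{\nu+1}}$$

after $p$ terms. Since $|y-ic_k|\ge c_k$, the error of the whole group is at most $2\cdot3^{-p}$.

We obtain a real rational function $r$, of degree at most $2pK$, with

$$|r-\tanh y|\le2K3^{-p}+\beta2^{-K}.$$

This is at most $\delta/2$ for $K=\lceil\log_2(4(1+\beta)/\delta)\rceil$ and $p=\lceil\log_3(8K/\delta)\rceil$.

The map $x\mapsto(1+ix)/(1-ix)$ is $2$-Lipschitz on $\mathbb R$. Hence $\varphi=(1+ir)/(1-ir)$ is within $\delta$ of $g_\beta$. Write $r=u/v$ with $u,v$ real and coprime. The polynomial $v-iu$ has no real root, and the roots of $v+iu$ are the conjugates of its roots. So $\varphi$ is a phase times at most $2pK$ Cayley factors.

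For item 2, note that $|g_\beta-i\operatorname{sign}\lambda|\le4e^{-\beta\Delta/2}$ when $|\lambda|\ge\Delta$. Apply item 1 with accuracy $\delta/2$ and $\beta=(2/\Delta)\log(8/\delta)$. ∎

**Theorem 4.2.** Let $A$ be Hermitian and $(w,\theta)$-separated, with $\|A\|\le1$, and let $0<\varepsilon<1/2$. Start from $N$ occupied modes and $N$ empty auxiliary modes. A circuit of size $O(qF)$ and depth $O(qP)$ prepares on the first $N$ modes, to trace distance $\varepsilon$:

1. the Gibbs state of $H_A$ at any $\beta>0$, with $q=O(\log^2(N(1+\beta)/\varepsilon))$;
2. the ground state of $H_A$, if all eigenvalues of $A$ have modulus at least $\Delta>0$, with $q=O(\log^2(N/(\Delta\varepsilon)))$.

*Proof.* For a function $g$ of modulus one, set

$$W(g)=\frac12\begin{pmatrix}I&I\\ I&-I\end{pmatrix}\begin{pmatrix}i\,g(A)&0\\0&I\end{pmatrix}\begin{pmatrix}I&I\\ I&-I\end{pmatrix}.$$

Its leading block is $W_{11}=(I+ig(A))/2$, so $W_{11}W_{11}^*=(I-(\operatorname{Im}g)(A))/2$. This equals $(I+e^{\beta A})^{-1}$ for $g=g_\beta$. It equals $(I-\operatorname{sign}A)/2$ for $g=i\operatorname{sign}$. By Section 2.1, $\Gamma(W(g))$ prepares the required state exactly.

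Replace $g$ by the function $\varphi$ of Lemma 4.1, with $\delta=\varepsilon/N$. By (1), the output changes by at most $\varepsilon$. Finally, $W(\varphi)$ consists of three layers of $N$ rotations and of $q$ circuits from Theorem 3.1 or their inverses. ∎

## 5 Diagonalization and time evolution

The function $e^{-i\tau\lambda}$ oscillates over the whole spectrum, so a short product of Cayley factors cannot approximate it. We factor the eigenvector matrix instead. Cayley factors now serve to bound the ranks of its blocks.

Call a direct sum of unitaries of order at most $m$, on disjoint sets of coordinates, a *stage of width $m$*. Its depth is at most $2m$.

### 5.1 Unitaries with off-diagonal blocks of low numerical rank

**Lemma 5.1.** Let $Q$ be unitary of order $n\ge2$, and let $\rho\ge1$ be an integer. Suppose that, for every interval $t$, the block $Q[t,t^c]$ is within $\delta$ of a matrix of rank at most $\rho$. Then $Q$ is within $n^3\delta$ of a product of $O(\log n)$ stages of width $2\rho$, of total size $O(n\rho)$.

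*Proof.* Split the indices into intervals of length $2\rho$, the last possibly shorter. Initially all coordinates are active and $Q_0=Q$.

We proceed in rounds. Before round $k$, each interval has at most $2\rho$ active coordinates, and the unitary $Q_{k-1}$ is the identity on the inactive ones.

*One round.* Consider an interval $t$ with $m>\rho$ active coordinates. Let $c_1\ge\dots\ge c_m$ be the singular values of the diagonal block of $Q_{k-1}$ on them. By unitarity, the singular values of $Q_{k-1}[t,t^c]$ are the numbers $(1-c_i^2)^{1/2}$, up to zeros. Therefore

$$\sum_{i\le m-\rho}(1-c_i^2)$$

is the squared Frobenius distance of that block from the matrices of rank at most $\rho$. Let $\zeta_k^2$ be the sum of these quantities over the intervals.

The singular vectors of the diagonal blocks give stages $Y_k,Z_k$ such that those blocks become $\operatorname{diag}(c_i)$ in $\tilde Q=Y_k^*Q_{k-1}Z_k$. In each interval with $m>\rho$, deactivate the coordinates with $i\le m-\rho$. Let $J$ be the set of newly inactive coordinates and $J'$ the set of those still active.

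Define $Q_k$ to be a unitary polar factor of $\tilde Q[J',J']$ on $J'$, and the identity elsewhere. Let $s_l$ be the singular values of $\tilde Q[J',J']$. Both $\tilde Q$ and $Q_k$ are unitary, so

$$\|\tilde Q-Q_k\|_F^2=2\sum_{i\in J}(1-c_i)+2\sum_l(1-s_l).$$

The first sum is at most $\zeta_k^2$. For the second,

$$\sum_l(1-s_l)\le\sum_l(1-s_l^2)=\|\tilde Q[J',J]\|_F^2\le\sum_{i\in J}(1-c_i^2)=\zeta_k^2 .$$

Hence $\|\tilde Q-Q_k\|_F\le2\zeta_k$. Each interval now has at most $\rho$ active coordinates. We merge the intervals in consecutive pairs and start the next round.

*Accumulated error.* Put $e_0=0$ and

$$e_k=\|Q_k-Y_k^*\cdots Y_1^*\,Q\,Z_1\cdots Z_k\|_F,$$

so that $e_k\le e_{k-1}+2\zeta_k$. Earlier stages are block diagonal with respect to the intervals of round $k$. They therefore preserve the singular values of each $Q[t,t^c]$.

By hypothesis, the Frobenius distance of $Q[t,t^c]$ from rank $\rho$ is at most $\sqrt{|t|}\,\delta$. These blocks occupy disjoint rows, so the triangle inequality gives $\zeta_k\le\sqrt n\,\delta+e_{k-1}$. Thus

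$$e_k\le3e_{k-1}+2\sqrt n\,\delta,\qquad\text{and so}\qquad e_k\le3^k\sqrt n\,\delta .$$

After $k\le\log_2n$ rounds one interval remains, and $Q_k$ is a single block of order at most $2\rho$. The product $Y_1\cdots Y_kQ_kZ_k^*\cdots Z_1^*$ is within $n^3\delta$ of $Q$. It contains $O(\lceil n/\rho\rceil)$ blocks, each of order at most $\min\{2\rho,n\}$, which gives the size. ∎

### 5.2 A diagonal matrix plus a matrix of low rank

**Lemma 5.2.** Let $D$ be real diagonal of order $n\ge2$, with $\|D\|\le2$. Let $E$ be Hermitian, with $\|E\|\le1$ and rank at most $\nu$, where $\nu\ge1$. For $0<\varepsilon<1/2$ there are a real diagonal $\Lambda$ and a circuit $V$ with

$$\|D+E-V\Lambda V^*\|\le\varepsilon .$$

The circuit has size $O(n\rho)$ and consists of $O(\log n)$ stages of width $2\rho$, where $\rho=O(\nu\log^2(n/\varepsilon))$.

*Proof.* Relabel the coordinates so that the diagonal of $D$ is nondecreasing. Relabelling conjugates a circuit by a permutation, and does not change its size or its stages.

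Put $\eta=\varepsilon/(2n)$ and $\delta=\varepsilon/(32n^3)$. The matrix $\tilde D=D+\eta\operatorname{diag}(1,\dots,n)$ has entries satisfying $d_{j+1}-d_j\ge\eta$. Write

$$M=\tilde D+E=Q\Lambda Q^*,\qquad \lambda_1\le\dots\le\lambda_n .$$

Then $\|\tilde D\|\le3$ and $\|M\|\le4$. We show that $Q$ satisfies the hypothesis of Lemma 5.1.

Fix $j<n$ and put $\sigma=d_j+\eta/2$. For $i\le j$ we have $d_i\le\sigma-\eta/2$. For $k>j+\nu$, Weyl's inequalities give

$$\lambda_k\ge d_{k-\nu}\ge\sigma+\eta/2 .$$

Lemma 4.1, after an affine change of variable, gives a product $\varphi$ of $q=O(\log^2(n/\varepsilon))$ Cayley factors with

$$|\varphi(\lambda)-i\operatorname{sign}(\lambda-\sigma)|\le\delta\qquad\text{for }\ \eta/2\le|\lambda-\sigma|\le7 .$$

By the resolvent identity, the values of one Cayley factor at $M$ and at $\tilde D$ differ by a matrix of rank at most $\nu$. Telescoping over the factors, we find that

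$$Q\varphi(\Lambda)-\varphi(\tilde D)Q=\bigl(\varphi(M)-\varphi(\tilde D)\bigr)Q$$

has rank at most $q\nu$.

Restrict this matrix to the rows $i\le j$ and the columns $k>j+\nu$. The restriction is within $2\delta$ of $2i$ times the same block of $Q$. That block of $Q$ is therefore within $\delta$ of rank $q\nu$. Restoring at most $\nu$ columns, $Q[\le j,>j]$ is within $\delta$ of rank $(q+1)\nu$. The same holds for $Q[>j,\le j]$, which has the same nonzero singular values because $Q$ is unitary.

For an interval $t$, the block $Q[t,t^c]$ consists of two submatrices of blocks of this kind. It is thus within $2\delta$ of rank $\rho=2(q+1)\nu$. Lemma 5.1 gives a circuit $V$ with $\|V-Q\|\le2n^3\delta$, and

$$\|D+E-V\Lambda V^*\|\le n\eta+2\|\Lambda\|\,\|V-Q\|\le n\eta+16n^3\delta=\varepsilon .\qquad∎$$

### 5.3 The eigenvector circuit

**Theorem 5.3.** Let $A$ be Hermitian and $(w,\theta)$-separated, with $\|A\|\le1$. Let $0<\varepsilon<1/2$ and $\ell=\log^2(N/\varepsilon)$. There are a real diagonal $\Lambda$ and a circuit $V$ on $\mathbb C^N$, without auxiliary coordinates, such that

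$$\|A-V\Lambda V^*\|\le\varepsilon .$$

1. For $\theta=0$, the size is $O(wN\ell\log N)$ and the depth is $O(w\ell\log^2N)$.
2. For $\theta>0$, the size is $O(wN^{1+\theta}\ell)$ and the depth is $O(wN^\theta\ell\log N)$.

No assumption is made on the spacing of the eigenvalues.

*Proof.* Put $\varepsilon'=\varepsilon/\lceil\log_2N\rceil$. For a node $t$ of height $h$ we construct $V_t,\Lambda_t$ with

$$\|A_t-V_t\Lambda_tV_t^*\|\le h\varepsilon' .$$

At a leaf, take $V_t=1$ and $\Lambda_t=A_t$. At an internal node, the induction hypothesis gives $\|\hat\Lambda\|\le2$ and

$$\bigl\|\hat V^*A_t\hat V-(\hat\Lambda+E)\bigr\|\le(h-1)\varepsilon',\qquad E=\hat V^*(A_t-\hat A)\hat V .$$

Here $\|E\|=\|A[t',t'']\|\le1$ and $\operatorname{rank}E\le2w|t|^\theta$. Apply Lemma 5.2 to $\hat\Lambda+E$ with accuracy $\varepsilon'$. Let $V_t$ be $\hat V$ times the resulting circuit, and $\Lambda_t$ the resulting diagonal matrix.

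Node $t$ contributes size $O(w|t|^{1+\theta}\ell)$ and depth $O(w|t|^\theta\ell\log N)$. Nodes on the same level act in parallel. The sums over the levels are geometric for $\theta>0$, and have $O(\log N)$ terms for $\theta=0$. ∎

**Corollary 5.4 (fast-forwarding).** Under the same hypotheses, for every real $\tau$, the many-body evolution $e^{-i\tau H_A}$ is implemented to error $\varepsilon$ in operator norm. The size and depth are those of Theorem 5.3, with $\ell=\log^2(N(1+|\tau|)/\varepsilon)$.

*Proof.* Apply the theorem with accuracy $\varepsilon/(N(1+|\tau|))$ and use the circuit $Ve^{-i\tau\Lambda}V^*$. By Duhamel's formula it is within $\varepsilon/N$ of $e^{-i\tau A}$. Now use (1). ∎

**Corollary 5.5 (structured unitaries).** Let $U$ be a $(w,\theta)$-separated unitary. For every $k\ge1$, the power $U^k$ is within $\varepsilon$ of a circuit obeying the bounds of Theorem 5.3, with $\ell=\log^2(Nk/\varepsilon)$.

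*Proof.* Multiply $U$ by a phase so that every eigenvalue is at angle at least $\pi/N$ from $1$. Then $A=i(I+U)(I-U)^{-1}$ is Hermitian, with $\|A\|\le N$ and $U=\mathcal C_{0,1}(A)$.

By the nullity theorem [27], the $[t,t^c]$ blocks of a matrix and of its inverse have the same rank. So $A$ is $(w,\theta)$-separated. Diagonalize $A/N$ with accuracy $\varepsilon/(2Nk)$. The resolvent identity gives $\|U-Vz_{0,1}(N\Lambda)V^*\|\le\varepsilon/k$. Taking $k$th powers completes the proof. ∎

This applies to the CMV matrices considered in [1], and to periodically driven free-fermion circuits that are local on a lattice.

**Remark 5.6 (pairing terms).** Let $H(a)=\frac i4\sum K_{jk}a_ja_k$ be quadratic in Majorana operators, with $K$ real and antisymmetric. Add a second set $a_j'$ and put $c_j=(a_j+ia'_j)/2$. The mixed terms cancel by antisymmetry, so $H_{iK}=H(a)+H(a')$. When $iK$ is separated, Theorem 4.2 and Corollary 5.4 therefore cover superconducting Hamiltonians too, at the price of a second, decoupled copy of the system.

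## 6 The cost of realizing the circuits

### 6.1 Nearest-neighbour gates

**Theorem 6.1.** Let $L$ be a power of two and $N=L^2$. Let $A$ be Hermitian and couple sites of the $L\times L$ lattice at bounded distance. With rotations restricted to adjacent sites:

1. the Cayley transform has size $O(N\log N)$ and depth $O(L)$;
2. the circuits of Theorem 4.2, with one auxiliary mode at each site, have size $O(qN\log N)$ and depth $O(qL)$;
3. the circuits of Theorem 5.3 and Corollary 5.4 have depth $O(L\ell\log N)$ and size $O(L^3\ell\log N)$.

*Proof.* Each node $t$ is a box with sides $O(\sqrt{|t|})$. Any permutation of a box is realized by $O(\sqrt{|t|})$ layers of adjacent swaps [28], and swaps are rotations. Fix a path through all the sites of each box.

For item 3, consider a stage of width $2\rho$ at node $t$. Permute the modes of the box so that each block occupies a segment of the path. Apply the blocks in parallel, and undo the permutation. This takes depth $O(\rho+\sqrt{|t|})=O(\ell\sqrt{|t|})$. Summing over stages and levels gives the depth, and a layer has at most $N$ rotations.

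For item 1, a block at $t$ involves $m_t=O(\sqrt{|t|})$ modes. Route them to a segment of the path, omitting every swap that involves none of them. Their trajectories are unchanged, and only $O(m_t\sqrt{|t|})=O(|t|)$ swaps remain. Apply the block and reverse the swaps. The node costs size $O(|t|)$ and depth $O(\sqrt{|t|})$, which sum to the stated bounds.

Item 2 follows from item 1, since the remaining rotations of Theorem 4.2 act within a site. ∎

### 6.2 Lower bounds

**Proposition 6.2.** The following hold for large $N$, with matrices of norm at most one.

1. Let $1\le w\le N/2$. For some $A$ of bandwidth $w$, every circuit within $N^{-3}$ of $\mathcal C_{0,1}(A)$ has size $\Omega(wN)$. The same statement holds for $e^{-iA}$.
2. For some nearest-neighbour $A$ on the $L\times L$ lattice, every nearest-neighbour circuit within $1/2$ of $e^{-i\pi LA}$ has depth $\Omega(L)$ and size $\Omega(L^3)$.
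3. For some nearest-neighbour $A$ on that lattice, with $\Delta=\Theta(L^{-2})$, preparing the ground state to a small constant error from a state of definite occupations requires depth $\Omega(L)$ and size $\Omega(N)$ with nearest-neighbour rotations.

*Proof.* For item 1, take the real symmetric matrices whose entries in the band lie in $\{0,\dots,N-1\}/(4N^2)$. There are at least $N^{wN/2}$ of them, all of norm at most $1/4$.

On this set both maps shrink distances by at most a factor of two. This follows from the resolvent identity for the first and from the power series for the second. The images are therefore $1/(8N^2)$-separated. Rounding the rotations shows that the circuits of size at most $s\le N^2$ have an $N^{-3}$-net with $N^{O(s)}$ elements. Hence $s=\Omega(wN)$.

For item 2, put in each row of the lattice the chain with couplings $\sqrt{j(L-j)}/(2L)$. At time $\pi L$ it reverses the row, up to a phase [29]. The depth is thus at least $L-1$.

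Consider one of the $\Theta(L)$ vertical cuts in the central half of the lattice. Across it, the reversal has an off-diagonal block with at least $L^2/4$ singular values equal to one. The corresponding block of the circuit must have at least that rank. A rotation across the cut raises this rank by at most one, and other rotations preserve it. Each rotation crosses at most one cut, which gives the size.

For item 3, take uniform negative hopping, with the chemical potential midway between the two lowest eigenvalues. The ground state has one particle, with amplitude proportional to $\sin\frac{\pi x}{L+1}\sin\frac{\pi y}{L+1}$.

The block of its one-particle density matrix between the left and right quarters has norm $\Omega(1)$. That block vanishes after any circuit of depth below $L/4$. Moreover, any half of the sites carries a constant fraction of the weight of the particle. So at least half of the modes must be touched. ∎

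### 6.3 Qubits

Under the Jordan–Wigner encoding, with gates between arbitrary qubits, a permutation of $N$ fermionic modes takes depth $O(\log^2N)$ without ancillas [30]. A layer of rotations consists of two such permutations and one layer of two-qubit gates. Corollary 5.4 therefore simulates every open XX spin chain, with arbitrary bounded couplings and longitudinal fields, in depth $\operatorname{polylog}(N(1+|\tau|)/\varepsilon)$.

We finally return to the model of [1], where the coordinates are the basis states of $\lceil\log_2N\rceil$ qubits. A *lookup* is a query in superposition to a classical table.

**Proposition 6.3.** A circuit of depth $p$ is implemented on this register, to error $\varepsilon$, with $4p$ lookups in a table of $O(pN)$ words and $p\cdot\operatorname{polylog}(pN/\varepsilon)$ further gates. In particular, let $A$ be Hermitian and $(w,0)$-separated, with $\|A\|\le1$.

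1. The Cayley transform takes $O(w\log N)$ lookups, for every $\sigma$ and $\gamma$.
2. If $|f|\le1$ and $f$ is $M$-Lipschitz on $[-2,2]$, with $M\ge1$, then $f(A)$ has a block encoding with subnormalization one and error $\varepsilon$ that takes $O(w\log^2N\,\log^2(NM/\varepsilon))$ lookups.

*Proof.* For each layer, store the partner $\pi(j)$ of every index and the rotation of every pair. An unpaired index is its own partner.

Look up $\pi(j)$ and sort the two registers, recording their order in one qubit. Look up the rotation at the smaller index, apply it to that qubit, and erase it with a further lookup. Undo the sorting and erase the partner with a last lookup.

Item 1 now follows from Theorem 3.1. For item 2, recall that Hermitian matrices satisfy $\|f(A)-f(A')\|_F\le M\|A-A'\|_F$. Apply Theorem 5.3 with accuracy $\varepsilon/(2M\sqrt N)$. Between $V^*$ and $V$, block-encode the diagonal matrix $f(\Lambda)$ with two lookups and one flag qubit. ∎

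This requires no balance or smoothness of the entries, and it avoids the factor $\sqrt N$ in the structured realization of [1]. It does assume lookups, which that realization does not need for its smooth family.

## 7 Conclusions and open problems

For a Hermitian matrix whose blocks along a recursive bisection have low rank, the Cayley transform has an exact circuit whose cost is independent of the pole. Products of these circuits prepare ground and Gibbs states, and a rank argument based on the same products gives a circuit for the eigenvector matrix. For banded matrices the sizes of the Cayley and evolution circuits are optimal up to logarithms at inverse-polynomial accuracy. On the square lattice with nearest-neighbour rotations, so are the size and the depth for ground states and evolution.

The first open question concerns long-range gates. The lower bound $\Omega(N^{3/2})$ for evolution on the square lattice uses locality, and we do not know whether rotations on arbitrary pairs can do better. We also do not know whether ground states in three dimensions require more than $\widetilde O(N)$ rotations.

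The second concerns matrices without small separators. For a sparse matrix on an expander, our method gives no improvement over dense factorization.

The last is practical. We have not optimized the logarithmic factors, analysed rounding errors or run numerical experiments. The lattice size at which these circuits overtake the dense ones remains to be determined.

## References

1. G. M. Del Corso, *Cayley access models for matrix functions: reachable class and cost*, arXiv preprint, October 2026.
2. I. D. Kivlichan et al., Phys. Rev. Lett. 120, 110501 (2018).
3. Z. Jiang, K. J. Sung, K. Kechedzhi, V. N. Smelyanskiy, S. Boixo, Phys. Rev. Applied 9, 044036 (2018).
4. E. Kökcü et al., Phys. Rev. A 105, 032420 (2022).
5. J. Haah, M. B. Hastings, R. Kothari, G. H. Low, Proc. FOCS (2018).
6. F. Verstraete, J. I. Cirac, J. I. Latorre, Phys. Rev. A 79, 032316 (2009).
7. M. T. Fishman, S. R. White, Phys. Rev. B 92, 075132 (2015).
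8. J. Haegeman et al., Phys. Rev. X 8, 011003 (2018).
9. M. Langer, R. Morral-Yepes, A. Gammon-Smith, F. Pollmann, B. Kraus, arXiv:2603.05675.
10. X.-H. Yu, X. Gao, arXiv:2611.38459.
11. Z. Ding, L. Lin, K. Wang, arXiv:2610.35370.
12. A. George, E. Ng, SIAM J. Sci. Stat. Comput. 9 (1988).
13. S. Chandrasekaran, M. Gu, T. Pals, SIAM J. Matrix Anal. Appl. 28 (2006).
14. S. Delvaux, M. Van Barel, J. Comput. Appl. Math. 215 (2008).
15. L. Lin, J. Lu, R. Car, W. E, Phys. Rev. B 79, 115133 (2009).
16. J. J. M. Cuppen, Numer. Math. 36 (1981).
17. M. Gu, S. C. Eisenstat, SIAM J. Matrix Anal. Appl. 16 (1995).
18. J. Vogel, J. Xia, S. Cauley, V. Balakrishnan, SIAM J. Sci. Comput. 38 (2016).
19. B. Beckermann, A. Townsend, SIAM J. Matrix Anal. Appl. 38 (2017).
20. L. Le Magoarou, R. Gribonval, N. Tremblay, IEEE Trans. Signal Inf. Process. Netw. 4 (2018).
21. Q. T. Nguyen, B. T. Kiani, S. Lloyd, Quantum 6, 876 (2022).
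22. K. Tang, J. Lai, arXiv:2602.09745.
23. M. Reck, A. Zeilinger, H. J. Bernstein, P. Bertani, Phys. Rev. Lett. 73, 58 (1994).
24. S. N. Bhatt, F. T. Leighton, J. Comput. Syst. Sci. 28 (1984).
25. R. J. Lipton, R. E. Tarjan, SIAM J. Appl. Math. 36 (1979).
26. C. H. Goldberg, D. B. West, SIAM J. Algebraic Discrete Methods 6 (1985).
27. M. Fiedler, T. L. Markham, Linear Algebra Appl. 74 (1986).
28. N. Alon, F. R. K. Chung, R. L. Graham, SIAM J. Discrete Math. 7 (1994).
29. M. Christandl, N. Datta, A. Ekert, A. J. Landahl, Phys. Rev. Lett. 92, 187902 (2004).
30. N. Constantinides et al., *Low-depth fermion routing without ancillas*, arXiv:2510.05099.
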